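# Optimal Overfitting under Long-Tailed Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a wide ReLU network that fits all of its noisy training labels is an optimal learner for long-tailed data. The data come from a Gaussian mixture in $\mathbb R^d$ with arbitrarily many randomly placed subpopulations. The sample size $n$ is any non-integer power of $d$, and the network is in the neural tangent regime. Once the depth exceeds a constant times $\ln n$, the test error is within any prescribed inverse polynomial of the error of the best possible learner. For Zipf frequencies we find the exact exponent of the learning curve as a function of depth, which shows that logarithmic depth is also necessary. Shallower networks overfit benignly but lose a polynomial factor, because they err on subpopulations with about $d,d^2,\dots$ training examples.

## 1 Introduction

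Large networks can fit every training label, including wrong ones, and still predict well [26]. Two theories address this fact. Work on **benign overfitting** shows that fitting noise can be harmless [7, 12, 25]. It typically treats a few clusters in a dimension that exceeds the sample size. Feldman's **long-tail theory** [9] shows that fitting can be required, since an isolated example may be the only evidence about a rare subpopulation. This is a lower bound, later extended from labels to information about the inputs [6, 10]. It does not say whether a network that fits everything attains the optimum.

Bolatov et al. [4] pointed out that the two theories are studied on incompatible data models. For a mixture of three Gaussians, one of them rare, they separated linear discriminant analysis from mixture discriminant analysis (MDA). They left open how overparameterized learners, deep networks among them, behave on long-tailed mixtures. Later work treats MDA with one redundant component per class [5], and two-layer convolutional networks whose tail consists of atypical noise patterns [24].

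Two other lines of research are relevant. Hutter [17] derived power-law learning curves for a table that stores discrete features with Zipf frequencies. High-dimensional kernel theory shows that the high-degree part of a kernel acts as a ridge penalty, and that the variance of interpolation peaks when $n$ is near an integer power of $d$ [13, 19, 21, 27]. The sharp results of that theory rely on leading eigenfunctions that are spread over the data, which the indicator of a rare subpopulation is not.

This paper analyzes interpolating networks when both the sample size and the number of subpopulations may far exceed the dimension. We prove three statements.

1. The network **decouples**: on each subpopulation it predicts as if a slightly modified kernel had been trained on that subpopulation alone (Lemma 3).
2. With logarithmic depth it is **optimal among all learners**, up to an additive $n^{-A}$ for any prescribed $A$. This holds for every long-tailed frequency distribution (Theorem 1).
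3. Under Zipf's law its learning curve has an **explicit exponent**, with a sharp transition at logarithmic depth (Theorem 2).

We know of no earlier result in which a standard network interpolates noisy labels and attains the long-tail lower bound with $n\gg d$.

## 2 Data Generating Model

**Motivating Example.** A collection of wildlife photographs may contain a million pigeons, a thousand herons and one kakapo. A larger collection has more of each, together with new species that appear once. The learner therefore faces all sample sizes at the same time. If some sample size is bad for it, part of the data will have that size.

**Notation.** Asymptotics refer to $d\to\infty$. Positive constants $c,C$ may change from line to line. They may depend on the parameters declared fixed, but not otherwise on the frequencies. We write $a\asymp b$ for $cb\le a\le Cb$. A quantity is *negligible* if it is $O(d^{-A})$ for every fixed $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The standard normal c.d.f. is $\Phi$.

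**The Model.** Fix a signal strength $\rho\in(0,1)$ and a noise rate $\eta\in(0,1/2)$. Subpopulation $j=1,2,\dots$ has a frequency $p_j$, a direction $\theta_j$ uniform on $\mathbb S^{d-1}$, and a label $s_j$ uniform on $\{\pm1\}$. All directions and labels are independent. Given them, examples are drawn independently by

$$
J\sim p,\qquad (X\mid J)\sim\mathcal N\Big(\sqrt\rho\,\theta_J,\ \tfrac{1-\rho}{d}\,\mathbf I\Big),\qquad Y=s_JZ, \tag{1}
$$

where $Z\in\{\pm1\}$ is an independent sign with $\Pr[Z=-1]=\eta$.

The learner sees $(X_i,Y_i)_{i=1}^n$ but not the indices $J_i$. We write $(J,X,Y)$ for a test example, $m_k$ for the number of training examples from subpopulation $k$, and $m=m_J$. The excess error of a learned classifier $h$ is

$$
\mathcal E[h]=\Pr[h(X)\ne Y]-\eta=(1-2\eta)\Pr[h(X)\ne s_J],
$$

where the probability is over all of the randomness above.

We assume that, for a fixed integer $\ell\ge0$ and a fixed $\delta>0$,

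$$
n\le d^{\ell+1-\delta},\qquad \sum_j\min\Big\{1,\frac{np_j}{d^\ell}\Big\}\ge d^{\delta}. \tag{2}
$$

The second inequality is our long-tail condition. It implies $n\ge d^{\ell+\delta}$, so $\delta\le1/2$.

The main example is **Zipf's law**, $p_j\propto j^{-\alpha}$ with a fixed $\alpha>1$, for which we put $\nu=1-1/\alpha$. The sum in (2) then has order $(n/d^\ell)^{1/\alpha}$. Thus (2) holds with $\ell=\lfloor\gamma\rfloor$ whenever $n=d^{\gamma+o(1)}$ and $\gamma>0$ is not an integer.

## 3 Classifiers

### 3.1 The Oracle Vote

Let $M=\sum_{i:J_i=J}Y_i$. The **oracle vote** is told all subpopulation indices and predicts $\operatorname{sign}M$, tossing a coin if $M=0$. Denote its excess error by $\mathcal E^*$. For any learner, let $\Delta[h]=\Pr[h(X)M<0]$. The following lemma is Feldman's argument [9] in our model.

**Lemma 1.** *Every learner satisfies*

$$
(1-2\eta)^2\Delta[h]\le\mathcal E[h]-\mathcal E^*\le\Delta[h].
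$$

*Under Zipf's law, $\mathcal E^*\asymp\Pr[m=1]\asymp n^{-\nu}$.*

*Proof.* Given in Appendix A.1. ∎

Under Zipf's law, a learner with excess error $(1+o(1))\mathcal E^*$ must therefore memorize. On almost all of the mass of the subpopulations seen once, it must repeat the single observed label, even when that label is wrong.

### 3.2 Wide Networks

We normalize the inputs, $x=X/\|X\|$. A fully connected ReLU network with $L$ hidden layers and no biases has the neural tangent kernel $\Theta_L(\langle x,x'\rangle)$, where [3, 18]

$$
\Theta_L(t)=\sum_{k=0}^Lg_k(t)\prod_{i=k}^{L-1}g'(g_i(t)),\qquad g(t)=\frac{t(\pi-\arccos t)+\sqrt{1-t^2}}{\pi},
$$

and $g_k$ is the $k$-th iterate of $g$. In the infinite-width limit, gradient flow on the squared loss, started from zero output, converges to the minimum-norm interpolant for the kernel $\kappa=\Theta_L$ [1, 18]:

$$
f(x)=\sum_{i,i'}\kappa(\langle x,x_i\rangle)(K^{-1})_{ii'}Y_{i'},\qquad K_{ii'}=\kappa(\langle x_i,x_{i'}\rangle).
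$$

We study the classifier $h^\kappa=\operatorname{sign}f$, which has zero training error.

The results hold for a wider class of kernels. Call $\kappa(t)=\sum_{q\ge0}a_qt^q$, which may depend on $d$, **admissible** if, for fixed constants $c_q>0$ and $C$,

$$
a_q\ge c_q\ \text{ for all }q,\qquad \kappa\big(\tfrac{1+\rho}2\big)-\kappa(0)\le C,\qquad \kappa(1)\le d^{o(1)}.
$$

The error is governed by the quantities

$$
\Lambda=\kappa(1)-\kappa(0),\qquad \beta_b=\sum_{q>\ell}a_q\binom qb\rho^{q-b}(1-\rho)^b,\qquad \chi=\frac{(1-2\eta)^2}{2\eta(1-\eta)}.
$$

Admissibility gives $\Lambda\ge c$, and $\beta_b\asymp1$ for each fixed $b$.

**Lemma 2.** *For $2\le L\le d^{o(1)}$, the kernel $\Theta_L$ is admissible and $\Lambda\asymp L$. As $L\to\infty$, $\Lambda=(3/4+o(1))L$.*

*Proof.* Given in Appendix A.2. ∎

Call the indices $(J_1,\dots,J_n,J)$ *typical* if $\sum_k\min\{1,m_k/d^\ell\}\ge d^\delta/4$. Under (2) they are typical w.o.p. (Appendix A.3). The next two lemmas assume (2) and an admissible kernel. They hold conditionally on any typical indices, uniformly in those indices.

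Let $\kappa^\circ$ be $\kappa$ with its spherical harmonics of degree at most $\ell$ removed. Let $f^\circ$ be the minimum-norm $\kappa^\circ$-interpolant of the $m$ examples from subpopulation $J$.

**Lemma 3 (Decoupling).** *At the test point, $|f(x)-f^\circ(x)|\le d^{-\delta/6}$ w.o.p.*

*Proof.* Given in Appendix A.4. ∎

The kernel matrix itself is far from block diagonal. The proof shows that the other subpopulations determine the low-degree part of the predictor, while they are too few to disturb the high-degree part.

**Lemma 4 (Error by subpopulation size).** *Fix $0<\varepsilon\le\delta/7$. For $1\le b\le\ell$, call $(d^{b-\varepsilon},d^{b+\varepsilon})$ the $b$-th window.*

1. *If $m\le d^\varepsilon$, then $\Pr[h^\kappa(X)M<0]$ is negligible.*
2. *If $m>d^\varepsilon$ lies in no window, then $\Pr[h^\kappa(X)\ne s_J]$ is negligible.*
3. *If $m$ lies in the $b$-th window, then $\Pr[h^\kappa(X)\neq s_J]\le Ce^{-(1-o(1))\chi\Lambda/\beta_b}$, up to a negligible term.*
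4. *Let $m_b^*=\Lambda d^b/(b!\,\beta_b)$ with $1\le b\le\ell$. If $\Lambda=O(\ln d)$ and $|m/m_b^*-1|\le1/\ln d$, then $\Pr[h^\kappa(X)\ne s_J]\ge d^{-o(1)}e^{-\chi\Lambda/\beta_b}$.*

*Proof.* Given in Appendix A.5. ∎

## 4 Performance Gap between Networks and the Oracle

The first theorem makes no assumption on the frequencies beyond (2).

**Theorem 1.** *Assume (2). For every admissible kernel and every fixed $A$,*

$$
0\le\mathcal E[h^\kappa]-\mathcal E^*\le Ce^{-c\Lambda}+O(n^{-A}).
$$

*In particular, there is a constant $C_A$ such that the interpolating network of depth $C_A\ln n\le L\le d^{o(1)}$ satisfies*

$$
\mathcal E[h^{\Theta_L}]\le\inf_{h}\mathcal E[h]+O(n^{-A}),
$$

*where the infimum is over all learners. The last bound also holds for the maximum-margin classifier with kernel $\Theta_L$ and no intercept.*

*Proof.* Given in Appendix A.6. ∎

The network is not given the subpopulation indices, their number or their frequencies. It nevertheless matches the oracle to an accuracy far finer than the weight $1/n$ of one example.

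The second theorem gives the cost of insufficient depth.

**Theorem 2.** *Assume Zipf's law and $n=d^{\gamma+o(1)}$, where $\gamma>1$ is fixed and not an integer. Put $\ell=\lfloor\gamma\rfloor$ and*

$$
\Gamma=\max_{1\le b\le\ell}\ d^{\,b\nu}e^{-\chi\Lambda/\beta_b}.
$$

*For every admissible kernel,*

$$
\mathcal E[h^\kappa]=n^{-\nu+o(1)}\max\{1,\Gamma\}.
$$

*If $\Gamma\le d^{-c}$ for some fixed $c>0$, then $\mathcal E[h^\kappa]=(1+o(1))\mathcal E^*$.*

*Proof.* Given in Appendix A.7. ∎

The transition is at

$$
\Lambda^*=\frac{\nu\ln d}{\chi}\max_{1\le b\le\ell}b\beta_b\asymp\ln n .
$$

For any fixed $c>0$, interpolation is asymptotically optimal if $\Lambda\ge(1+c)\Lambda^*$, and it loses a power of $n$ if $\Lambda\le(1-c)\Lambda^*$. By Lemma 2, *logarithmic depth is necessary and sufficient for optimal overfitting* in the range $2\le L\le d^{o(1)}$.

When $L=o(\ln n)$, the theorem gives

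$$
\mathcal E[h^{\Theta_L}]=d^{-\nu(\gamma-\lfloor\gamma\rfloor)+o(1)},\qquad\text{whereas}\qquad\mathcal E^*=d^{-\nu\gamma+o(1)}. \tag{3}
$$

The excess error tends to zero, so the overfitting is benign. Its exponent, however, depends only on the fractional part of $\gamma$. For $\alpha=2$ and $n=d^{2.5}$, a shallow network has excess error $d^{-0.25+o(1)}$ and a deep one has $d^{-1.25+o(1)}$. Formula (3) also holds for every fixed admissible kernel, such as the Gaussian kernel with fixed bandwidth.

**Remark.** Both theorems extend to kernel ridge regression, in which $K$ is replaced by $K+\lambda\mathbf I$ with $\lambda\le d^{o(1)}$. One replaces $\Lambda$ by $\Lambda+\lambda$. Indeed, the interpolants for $\kappa(t)+\lambda t^N$ converge at the test point to the ridge predictor as $N\to\infty$. That predictor is almost surely nonzero, by analyticity, so the errors converge too. A shallow network with penalty $C\ln n$ is therefore optimal, and the loss in (3) is caused by interpolation alone.

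**Implications for Real Data.** Lemma 4 predicts that fitting noisy labels harms subpopulations of intermediate size, so that error is not monotone in frequency. We have not tested this prediction. It may bear on the observation that benign overfitting can fail on ImageNet [23].

## 5 Discussion on Benign Overfitting

A long tail has two opposite effects. It forces every optimal learner to repeat the labels of isolated examples. It also places some subpopulations at each peak of the multiple-descent curve below $n$, where fitting noise is harmful.

The second effect needs a spread of frequencies. Suppose all subpopulations have the same expected size $d^a$, with $a>0$ not an integer. Under (2), Lemma 4 then gives negligible excess error already at depth two.

Depth removes the conflict by adding a narrow spike to the kernel. The spike absorbs wrong labels while barely changing the predictions at fresh points. That deep tangent kernels develop such a spike is known [16], and Haas et al. [14] showed that suitably designed spikes make overfitting benign. Theorem 2 gives the height of spike that a long tail requires. It complements the fact that ReLU tangent kernels of all fixed depths have essentially the same eigenvalue decay [3].

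## 6 Conclusion

In a single Gaussian mixture model, memorization is necessary, overfitting is benign, and a sufficiently deep interpolating network attains the optimal error. Under Zipf's law, the exponent lost by a shallower network is explicit.

The analysis is confined to infinite width, random centers and labels, constant signal strength, and sample sizes away from integer powers of $d$. Feature learning and MDA with many redundant components are not covered.

## A Proofs

### A.1 Proof of Lemma 1

Condition on the directions, all indices, all inputs and the training labels. The posterior odds of $s_J=1$ are $((1-\eta)/\eta)^M$. Hence the conditional mean $\bar Y$ of $Y$ is zero when $M=0$. Otherwise it has the sign of $M$, and $(1-2\eta)^2\le|\bar Y|\le1$. Both inequalities now follow from

$$
\mathcal E[h]-\mathcal E^*=\mathbb E\big[|\bar Y|\,\mathbb 1\{h(X)M<0\}\big].
$$

Under Zipf's law, comparison with an integral gives $\sum_jp_je^{-cnp_j}\asymp n^{-\nu}$. Given $m$, the vote misses $s_J$ with probability at most $e^{-cm}$. So $\mathcal E^*$ and $\Pr[m=1]$ are both at most $C\,\mathbb Ee^{-cm}\le Cn^{-\nu}$.

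The subpopulations with $np_j\in[1,2]$ have total mass of order $n^{-\nu}$. Each is seen zero times with probability at least $c$, and likewise once. This gives both lower bounds. ∎

### A.2 Proof of Lemma 2

Fix $t\in[0,1)$ and write $g_k(t)=\cos\omega_k$. Since $g(\cos\omega)=\cos\omega+(\sin\omega-\omega\cos\omega)/\pi$, the angles decrease to zero and

$$
\omega_{k+1}=\omega_k-\omega_k^2/(3\pi)+O(\omega_k^3).
$$

Thus $1/\omega_k=k/(3\pi)+O(\ln(k+2))$. As $g'(\cos\omega)=1-\omega/\pi$, we obtain $g_k'(t)=\prod_{i<k}(1-\omega_i/\pi)\sim c(t)k^{-3}$.

Now $\Theta_L=\sum_kg_kg_L'/g_k'$. Hence $\Theta_L(0)\sim L/4$, as in [16], while $\Theta_L(1)=L+1$.

For fixed $t\in(0,1)$ we have $g''(g_i)=1/(\pi\sin\omega_i)\asymp i+1$. Therefore, uniformly in $L\ge0$,

$$
\Theta_L'(t)=\sum_{k=0}^L\frac{g_L'}{g_k'}\Big[g_k'+g_k\sum_{i=k}^{L-1}\frac{g''(g_i)g_i'}{g'(g_i)}\Big]
\asymp\sum_{k=1}^{L+1}\frac{k^3}{(L+1)^3}\Big[\frac1{k^3}+\frac1k-\frac1{L+1}\Big]\asymp1 .
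$$

By convexity, $\Theta_L(\frac{1+\rho}2)-\Theta_L(0)\le C$.

The Taylor coefficients of $g$ are nonnegative, and they are positive in degree one and in all even degrees. So all coefficients of $g_2$ are positive. Coefficient by coefficient,

$$
\Theta_L(t)\ \ge\ \Theta_{L-2}(g_2(t))\ \ge\ \Theta_{L-2}(g_2(0))+\Theta_{L-2}'(g_2(0))\,\big(g_2(t)-g_2(0)\big).
$$

The constant term is at least $g_L(0)\ge1/\pi$. This proves $a_q\ge c_q$ uniformly in $L\ge 2$, and the remaining claims follow. ∎

### A.3 Auxiliary Results

**Typical indices.** For $D=d^\ell$ we have $\min\{1,m_k/D\}\ge1-(1-1/D)^{m_k}$. The right side has expectation

$$
1-(1-p_k/D)^n\ge(1-1/e)\min\{1,np_k/D\}.
$$

Multinomial counts are negatively associated, so Chernoff's bound applies to a sum of increasing $[0,1]$-valued functions of them [8]. By (2), the indices are typical w.o.p.

**Conditioning.** Fix typical indices and give the test point the index $0$, so that $J_0=J$. Let $I_k=\{0\le i\le n:J_i=k\}$ and $I=I_J\setminus\{0\}$. Write

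$$
x_i=u_i\theta_{J_i}+v_i\xi_i,\qquad v_i=\sqrt{1-u_i^2}.
$$

Given the directions, the $\xi_i$ are independent and uniform on the unit spheres of $\theta_{J_i}^\perp$. The $u_i$ are independent of all $\theta_k$ and $\xi_i$, and w.o.p. they all satisfy $|u_i-\sqrt\rho|\le d^{-1/3}$. We fix such values.

Put $\tau_{ii'}=\langle\xi_i,\xi_{i'}\rangle$. Let $\mathcal G$ be the event that, for all $i\ne i'$, we have $|\tau_{ii'}|\le d^{-1/3}$ if $J_i=J_{i'}$, and $|\langle x_i,x_{i'}\rangle|\le d^{-1/3}$ otherwise. It holds w.o.p. by concentration on the sphere.

**Harmonics.** We use the following standard facts [2, 22]. Let $H_b$ be the space of traceless symmetric $b$-tensors on $\mathbb R^d$. Its dimension $D_b$ increases with $b$ and equals $(1+O(1/d))d^b/b!$ for fixed $b$.

Let $T_b(x)$ be the traceless part of $x^{\otimes b}$, scaled to unit length. Then $\langle T_b(x),T_b(x')\rangle=P_b(\langle x,x'\rangle)$, where $P_b$ is the Gegenbauer polynomial with $P_b(1)=1$. For uniform $x$,

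$$
\mathbb E\,T_b(x)T_{b'}(x)^\top=\mathbb 1\{b=b'\}\,\mathbf I/D_b .
$$

For Haar-distributed $U\in SO(d)$ and $y,y',z,z'\in H_b$, Schur orthogonality gives

$$
\mathbb E\langle y,Uz\rangle\langle y',Uz'\rangle=\langle y,y'\rangle\langle z,z'\rangle/D_b. \tag{4}
$$

Matrix coefficients of different degrees are uncorrelated. A tilde marks the corresponding objects in dimension $d-1$.

Write $t^q=\sum_bc_{qb}P_b(t)$. The recurrence $(2b+d-2)tP_b=(b+d-2)P_{b+1}+bP_{b-1}$ shows that $c_{qb}\ge0$ and $\sum_bc_{qb}=1$. It also shows that $c_{qq}=1-O(1/d)$ for fixed $q$. The traceless part of $x^{\otimes b}$ has squared norm $c_{bb}$.

If $t$ is a coordinate of a uniform unit vector, then for fixed $b,Q$ and all $q\ge Q$,

$$
c_{qb}=D_b\,\mathbb E[t^qP_b(t)]\le D_b\,\mathbb E|t|^Q=O(d^{b-Q/2}). \tag{5}
$$

Taking $Q=2b+2$, we conclude that for fixed $b$, uniformly in $q$,

$$
c_{qb}=\mathbb 1\{q=b\}+O(1/d). \tag{6}
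$$

Thus $\kappa=\sum_b\lambda_bP_b$, with $\lambda_b\ge c$ for each fixed $b$, and $\kappa^\circ=\sum_{b>\ell}\lambda_bP_b$. Let $\phi(x)=\bigoplus_b\sqrt{\lambda_b}\,T_b(x)$. Let $P^\circ$ be the projection onto the degrees above $\ell$, and let $\phi^\circ=P^\circ\phi$. These are feature maps for $\kappa$ and $\kappa^\circ$.

Finally, put $\kappa_+(t)=\sum_{q>\ell}a_qt^q$. By (6),

$$
\kappa_+-\kappa^\circ\ \text{ is a positive semidefinite kernel with diagonal }O(\kappa(1)/d). \tag{7}
$$

In particular, $\Lambda-C\le\kappa^\circ(1)\le\Lambda$.

**Lemma 5.** *Fix $b\ge1$ and $0<\varepsilon\le1$. In an orthogonal sum of copies of the spaces $H_q$, let $r$ have components only in degrees $q\ge b$. Let $\Pi$ be a fixed orthogonal projection of rank at most $d^{b-\varepsilon}$. Then for Haar-distributed $U\in SO(d)$,*

$$
\|\Pi Ur\|\le d^{-\varepsilon/3}\|r\|\quad\text{w.o.p.}
$$

*The same holds for $SO(d-1)$ and the spaces $\tilde H_q$.*

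*Proof.* Assume $\|r\|=1$. By (4) and Cauchy–Schwarz, $\mathbb E\langle y,Ur\rangle^2\le1/D_b$ for every unit vector $y$.

Fix $B\ge b$, and split $r=r_1+r_2$ into the degrees at most $B$ and those above $B$. The same bound gives $\mathbb E\|\Pi Ur_2\|^2=O(d^{b-B-1})$. So $\|\Pi Ur_2\|\le d^{-1/3}/2$, except with probability $O(d^{b-B})$.

The function $F(U)=\|\Pi Ur_1\|$ has mean $O(d^{-\varepsilon/2})$. It is $B$-Lipschitz in the Hilbert–Schmidt norm, because $\|U^{\otimes q}-V^{\otimes q}\|_{\rm op}\le q\|U-V\|_{\rm op}$. Concentration on $SO(d)$ [20, Theorem 5.17] gives

$$
\Pr[F>\mathbb EF+t]\le e^{-cdt^2/B^2}.
$$

Take $t=d^{-\varepsilon/3}/4$. Since $B$ is arbitrary, the lemma follows. ∎

From now on, $Q=6(\ell+2)$.

**Lemma 6.** *On $\mathcal G$, for all $z\in\mathbb R^{n+1}$ and every subpopulation $j$,*

$$
\|z\|^2+\sum_k\Big(\sum_{i\in I_k}z_i\Big)^2\le C\Big\|\sum_iz_i\phi^\circ(x_i)\Big\|^2, \tag{8}
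$$

$$
\Big\|\sum_{i\in I_j}z_i\phi(x_i)\Big\|^2\le C\kappa(1)\Big\|\sum_iz_i\phi^\circ(x_i)\Big\|^2. \tag{9}
$$

*Proof.* For a kernel $F$, write $F[z]=\sum_{i,i'}z_iz_{i'}F(\langle x_i,x_{i'}\rangle)$. Let $\kappa_Q(t)=\sum_{q\ge Q}a_qt^q$.

By (5), the harmonics of $\kappa_Q$ of degree at most $\ell$ have total weight $o(1/n)$. Its other harmonic coefficients are at most those of $\kappa^\circ$. On $\mathcal G$, its entries between different subpopulations are also $o(1/n)$. Hence

$$
\kappa^\circ[z]\ge\sum_k\kappa_Q[z|_{I_k}]-o(1)\|z\|^2 .
$$

It therefore suffices to prove two bounds for $z$ supported on one subpopulation:

$$
\|z\|^2\le C\kappa_Q[z],\qquad t^q[z]\le C\kappa_Q[z]\quad(0\le q<Q).
$$

The first absorbs the error term above. The second gives (8) for $q=0$, and gives (9) when summed with the weights $a_q$.

For the first bound, expand $(u_iu_{i'}+v_iv_{i'}\tau_{ii'})^Q$ by the binomial theorem. Each term is a positive semidefinite matrix. The last term has diagonal entries at least $c$ and other entries $o(1/n)$. So $t^Q[z]\ge c\|z\|^2$.

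For the second, multiply $u^Q$ by the Taylor polynomial of $u^{-Q}$ at $\sqrt\rho$ of degree $Q-1$. This gives constants $\pi_r$ with

$$
\sum_{r=Q}^{2Q-1}\pi_ru_i^r=1+O(d^{-Q/3}).
$$

Contracting $x_i^{\otimes(q+r)}$ with the $r$-th tensor power of the subpopulation's direction yields $u_i^rx_i^{\otimes q}$, and this contraction does not increase norms. Therefore

$$
\Big\|\sum_iz_ix_i^{\otimes q}\Big\|\le\sum_r|\pi_r|\,\Big\|\sum_iz_ix_i^{\otimes(q+r)}\Big\|+o(1)\|z\|\le C\sqrt{\kappa_Q[z]},
$$

where we used $a_{q+r}\ge c_{q+r}$. ∎

### A.4 Proof of Lemma 3

Let $\Pi$ project onto the span of $\phi(x_1),\dots,\phi(x_n)$, and let $\Pi^\circ$ project onto the span of $\{\phi^\circ(x_i):i\in I\}$. Then $f(x_0)=\sum_iw_iY_i$ and $f^\circ(x_0)=\sum_iw_i^\circ Y_i$, where $w^\circ$ is supported on $I$ and

$$
\sum_iw_i\phi(x_i)=\Pi\phi(x_0),\qquad\sum_iw_i^\circ\phi^\circ(x_i)=\Pi^\circ\phi^\circ(x_0).
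$$

The weights do not depend on the labels.

Put $R=\phi(x_0)-\sum_iw_i^\circ\phi(x_i)$, $r^\circ=P^\circ R$ and $r=R-r^\circ$. We have $\|r^\circ\|^2\le\kappa(1)$, so (9) gives $\|r\|\le d^{o(1)}$ on $\mathcal G$. Since $\Pi R=\sum_i(w_i-w_i^\circ)\phi(x_i)$ and $P^\circ r=0$,

$$
\Big\|\sum_i(w_i-w_i^\circ)\phi^\circ(x_i)\Big\|=\|P^\circ\Pi R\|\le\|\Pi r^\circ\|+\|r-\Pi r\|. \tag{10}
$$

**The high-degree term.** Let $\Pi'$ project onto the span of the training features outside $I$. Write a unit vector in the range of $\Pi$ as $y_1+y_2$, where $y_1$ is a combination of the features in $I$ and $y_2$ of the others. By (9), $\|y_1\|\le d^{o(1)}$, and hence $\|y_2\|\le d^{o(1)}$. The definition of $w^\circ$ gives $r^\circ\perp y_1$. Thus

$$
\|\Pi r^\circ\|\le d^{o(1)}\|\Pi'r^\circ\|.
$$

Rotate subpopulation $J$, including the test point, by an independent Haar matrix $U$. This preserves the joint law, leaves $\Pi'$ unchanged, and maps $r^\circ$ to $Ur^\circ$. Lemma 5 with $b=\ell+1$ now gives $\|\Pi r^\circ\|\le d^{-\delta/3+o(1)}$ w.o.p.

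**The low-degree term.** The vector $r=\sum_{b\le\ell}r_b$ is independent of the other subpopulations, so we may treat it as fixed. From each subpopulation $k\ne J$, keep $\min\{m_k,d^\ell\}$ points. Let $B$ be a fixed integer. By typicality, these subpopulations can be split into $B$ groups, each with at least $d^{\ell+\delta}/(8B)$ kept points.

Fix $b\le\ell$ and a group with $N$ kept points. A traceless tensor on $\theta_{J_i}^\perp$ is traceless on $\mathbb R^d$, so $\tilde T_b(\xi_i)\in H_b$. Moreover,

$$
\langle\tilde T_b(\xi_i),T_b(x_i)\rangle=v_i^b\sqrt{\tilde c_{bb}/c_{bb}}\ge c .
$$

Consider the following vector in the range of $\Pi$, with the sum over the kept points of the group:

$$
V=\sum_i\langle r_b,\tilde T_b(\xi_i)\rangle\,\phi(x_i).
$$

By (4), $\mathbb EV=\mu r_b$ for some $\mu\ge cN/D_b$.

Different subpopulations are independent. Averaging over the rotation of each one, and using (4) again, we get

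$$
\mathbb E\|V-\mathbb EV\|^2\le\frac{\|r_b\|^2}{D_b}\sum_{i,i':J_i=J_{i'}}\mathbb E\big[\tilde P_b(\tau_{ii'})\,\kappa(u_iu_{i'}+v_iv_{i'}\tau_{ii'})\big].
$$

A diagonal term equals $\kappa(1)$. The function $\tau\mapsto\kappa(u_iu_{i'}+v_iv_{i'}\tau)$ has nonnegative harmonic coefficients with sum at most $\kappa(1)$. So each other term is at most $\kappa(1)/\tilde D_b$, and there are at most $Nd^\ell$ of them. Therefore

$$
\mathbb E\|V/\mu-r_b\|^2\le C\kappa(1)\frac{d^\ell}N\|r_b\|^2\le d^{-\delta+o(1)}\|r_b\|^2.
$$

By Markov's inequality, the group approximates $r_b$ within $d^{-\delta/4}\|r_b\|$, except with probability $d^{-\delta/2+o(1)}$. One successful group suffices, the groups are independent, and $B$ is arbitrary. Hence $\|r-\Pi r\|\le d^{-\delta/4+o(1)}$ w.o.p.

**Adding the labels.** Let $z=w-w^\circ$. By (10), the left side of (8) is at most $d^{-2\delta/5}$ w.o.p. Write $Y_i=s_{J_i}(1-2\eta+\zeta_i)$, where the $\zeta_i$ are independent and centered, with $|\zeta_i|\le2$ and variance $4\eta(1-\eta)$. Then

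$$
f(x_0)-f^\circ(x_0)=(1-2\eta)\sum_ks_k\sum_{i\in I_k}z_i+\sum_iz_is_{J_i}\zeta_i ,
$$

with $z_0=0$. Hoeffding's inequality bounds each of the two sums by $d^{-\delta/6}/2$ w.o.p. ∎

### A.5 Proof of Lemma 4

Condition on $\theta_J$. Within subpopulation $J$, expand

$$
\kappa^\circ(uu'+vv'\tau)=\sum_bk_b(u,u')\tilde P_b(\tau).
$$

Integrating against a fixed degree-$b$ harmonic in both arguments shows that each $k_b$ is a positive semidefinite kernel. Write $k_b(u,u')=\langle e_b(u),e_b(u')\rangle$. Since $w^\circ$ depends only on inner products, we may take

$$
\phi^\circ(x_i)=\bigoplus_b\psi_b(x_i),\qquad\psi_b(x_i)=e_b(u_i)\otimes\tilde T_b(\xi_i).
$$

The coefficient of $\tau^b$ in $\kappa_+(uu'+vv'\tau)$ is $(vv')^b\kappa_+^{(b)}(uu')/b!$. These coefficients are nonnegative and sum to at most $\kappa(1)$. By admissibility, each fixed derivative of $\kappa_+$ is bounded near $\rho$. Applying (6) in dimension $d-1$, and then (7), gives for each fixed $b$

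$$
k_b(u_i,u_{i'})=\beta_b+O(d^{-1/3}),\qquad\|e_b(u_i)-e_b(u_{i'})\|=O(d^{-1/6}). \tag{11}
$$

Similarly, on $\mathcal G$,

$$
\kappa^\circ(\langle x_i,x_{i'}\rangle)=\beta_0+O(d^{-1/3})\qquad(i\ne i'\in I_J). \tag{12}
$$

Let $G=\sum_bG_b$ be the Gram matrix of $\{\phi^\circ(x_i):i\in I\}$, split by degree. Laplace's formula states that $\tilde P_b(\tau)=\mathbb E(\tau+\mathrm i\sqrt{1-\tau^2}\,W)^b$, where $W$ is a coordinate of a uniform point on $\mathbb S^{d-3}$. It gives $|\tilde P_b(\tau)|\le Cd^{-Q/3}$ for all $b>Q$ and $|\tau|\le d^{-1/3}$.

So on $\mathcal G$, the off-diagonal entries of $\sum_{b>Q}G_b$ are $o(1/n)$. By (11), its diagonal entries are at least $\Lambda-C$, and also at least $\beta_{Q+1}-o(1)$. Hence

$$
\sum_{b>Q}G_b\succeq\Lambda'\mathbf I,\qquad\Lambda'=\max\{c,\Lambda-C\}\asymp\Lambda. \tag{13}
$$

**Step 1: small subpopulations.** Part 1 is trivial for $m=0$, so let $1\le m\le d^\varepsilon$. Put

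$$
\bar w=\frac{\beta_0}{\kappa^\circ(1)+(m-1)\beta_0}.
$$

Both $\beta_0$ and $\kappa^\circ(1)-\beta_0$ are at least $c$. So $\bar w$ and $1-m\bar w$ are both at least $d^{-\varepsilon-o(1)}$.

By (12), each entry of $G(w^\circ-\bar w\mathbf 1)$ is $O(d^{-1/3})$. By (13), $\|w^\circ-\bar w\mathbf 1\|_1=O(md^{-1/3})$. Lemma 3 then gives, w.o.p.,

$$
f(x_0)=\bar wM+O(d^{\varepsilon-1/3}+d^{-\delta/6})=\bar wM+o\big(\min\{\bar w,1-m\bar w\}\big). \tag{14}
$$

Since $M$ is an integer, part 1 follows. For the rest of the proof, $m>d^\varepsilon$.

**Step 2: the sum and the maximum of the weights.** Let $\bar\phi=\frac1m\sum_{i\in I}\phi^\circ(x_i)$. By (11) and (12),

$$
\|\psi_0(x_0)-\bar\phi\|^2=O(d^{-1/3}+\kappa(1)/m).
$$

Let $a\in\mathbb R^I$ be $\mathbf 1$ or a coordinate vector, and put $y=\sum_i(G^{-1}a)_i\phi^\circ(x_i)$. By (8), $\|y\|^2=a^\top G^{-1}a\le C$. Also $\langle y,\phi^\circ(x_0)\rangle=a^\top w^\circ$ and $\langle y,\bar\phi\rangle=a^\top\mathbf 1/m$.

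The vector $y$ does not depend on $\xi_0$. Lemma 5 with $b=\varepsilon=1$ therefore gives $|\langle y,\phi^\circ(x_0)-\psi_0(x_0)\rangle|\le d^{-1/3+o(1)}$ w.o.p. Combining these bounds, w.o.p.,

$$
\sum_iw_i^\circ=1+O(d^{-c}),\qquad\max_i|w_i^\circ|\le d^{-c}. \tag{15}
$$

With Lemma 3, this yields, w.o.p.,

$$
s_Jf(x_0)=1-2\eta+\sum_iw_i^\circ\zeta_i+O(d^{-c}). \tag{16}
$$

**Step 3: upper bounds on $\|w^\circ\|$.** Write $w^\circ=\sum_{b\le\ell}w^{(b)}+w^{(>\ell)}$, where $\sum_iw_i^{(b)}\phi^\circ(x_i)=\Pi^\circ\psi_b(x_0)$.

*Suppose $m\le d^{b-\varepsilon}$.* Lemma 5, applied to the rotation of $\xi_0$, bounds $\|\Pi^\circ\psi_b(x_0)\|$ by $d^{-c}$. By (13), $\|w^{(b)}\|\le d^{-c}$ w.o.p. The same argument bounds $w^{(>\ell)}$, since $m\le d^{\ell+1-\delta}$.

*Suppose $m\ge d^{b+\varepsilon}$.* For $I'\subseteq I$, let

$$
V_{I'}=\frac{\tilde D_b}{|I'|}\sum_{i\in I'}\tilde P_b(\tau_{0i})\phi^\circ(x_i).
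$$

Given $\xi_0$, its mean is $|I'|^{-1}\sum_{i\in I'}e_b(u_i)\otimes\tilde T_b(\xi_0)$. Thus, for any nonempty $I'$ and conditionally on $\xi_0$,

$$
\|\mathbb EV_{I'}-\psi_b(x_0)\|=O(d^{-1/6}),\qquad\mathbb E\|V_{I'}-\mathbb EV_{I'}\|^2\le\frac{\Lambda\tilde D_b}{|I'|}. \tag{17}
$$

Split $I$ into an arbitrary fixed number of nearly equal groups and apply Markov's inequality to each, as in Appendix A.4. This gives $\|\Pi^\circ\psi_b(x_0)-\psi_b(x_0)\|\le d^{-c}$ w.o.p. Projecting this difference onto the degrees above $Q$ and using (13), we get $\|w^{(b)}\|\le d^{-c}$.

*For arbitrary $m$,* let $\Psi_b$ have rows $\psi_b(x_i)$, $i\in I$, so that $w^{(b)}=G^{-1}\Psi_b\psi_b(x_0)$. By (13), $\Psi_b\Psi_b^\top=G_b\preceq G-\Lambda'\mathbf I$. Hence

$$
\|G^{-1}\Psi_b\|_{\rm op}^2\le\sup_{t>0}\frac{t-\Lambda'}{t^2}=\frac1{4\Lambda'}.
$$

Together with (11), these three estimates show that w.o.p.

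$$
\|w^\circ\|^2\le
\begin{cases}
d^{-c}&\text{if $m$ lies in no window},\\[2pt]
(1+o(1))\,\beta_b/(4\Lambda')&\text{if $m$ lies in the $b$-th window}.
\end{cases} \tag{18}
$$

Part 2 follows from (16) and Hoeffding's inequality.

In the $b$-th window, the sum in (16) has conditional variance at most $(1+o(1))\eta(1-\eta)\beta_b/\Lambda'$. By (15), its terms are $o(1/\Lambda')$. Bernstein's inequality bounds the probability of a wrong sign by $e^{-(1-o(1))\chi\Lambda'/\beta_b}$. Since $\Lambda'\ge\Lambda-C$, part 3 follows.

**Step 4: a matching lower bound.** In the setting of part 4, put

$$
\vartheta=\frac{m\beta_b}{\Lambda\tilde D_b}=1+O(1/\ln d),\qquad\psi=\psi_b(x_0),\qquad y=\Psi_b\psi .
$$

By (11), $\mathbb E\|y\|^2=(1+O(d^{-c}))\,\vartheta\Lambda\beta_b$.

We have $y^\top w^\circ=\langle\psi,\Pi^\circ\phi^\circ(x_0)\rangle$. Different degrees are uncorrelated when we average over $\xi_0$. So for every real $t$,

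$$
\mathbb E[y^\top w^\circ]=\mathbb E\|\Pi^\circ\psi\|^2\ge\|\psi\|^2-\mathbb E\|\psi-tV_I\|^2 .
$$

Take $t=\vartheta/(1+\vartheta)$. By (17), the right side is at least

$$
\beta_b-(1-t)^2\beta_b-\frac{t^2\beta_b}\vartheta-O(d^{-c})=\frac{\vartheta\beta_b}{1+\vartheta}-O(d^{-c}).
$$

Let $\mathcal G'$ be the event on which (15) and (18) hold. Since $|y^\top w^\circ|\le\kappa(1)$ always, restricting to $\mathcal G'$ changes the expectation negligibly. By Cauchy–Schwarz,

$$
\mathbb E\big[\|w^\circ\|^2\mathbb 1_{\mathcal G'}\big]\ge(1-O(d^{-c}))\frac{\vartheta}{(1+\vartheta)^2}\frac{\beta_b}\Lambda=\Big(1-O\Big(\frac1{\ln^2d}\Big)\Big)\frac{\beta_b}{4\Lambda}.
$$

On $\mathcal G'$ we have $\|w^\circ\|^2\le C/\Lambda$. So with probability at least $c/\ln d$, the event $\mathcal G'$ holds and $\|w^\circ\|^2\ge(1-1/\ln d)\beta_b/(4\Lambda)$.

Condition on such inputs. We use Feller's form of Cramér's theorem [11]. Let $S$ be a sum of independent centered variables with total variance $\sigma^2$, each bounded by $a\sigma$ in absolute value. If $z\ge0$ and $a(1+z)^3\to0$, then $\Pr[S<-z\sigma]=(1+o(1))\Phi(-z)$.

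Apply this to $S=\sum_iw_i^\circ\zeta_i$, with $z\sigma=1-2\eta+1/\ln d$. Here $a\le d^{-c}$ and

$$
z^2/2\le(1+o(1))\chi\Lambda/\beta_b=O(\ln d).
$$

So $S<-z\sigma$ has probability at least $d^{-o(1)}e^{-\chi\Lambda/\beta_b}$. This is at least an inverse polynomial in $d$, so the negligible failure probability of (16) can be absorbed. When (16) holds and $S<-z\sigma$, the prediction differs from $s_J$. Part 4 follows. ∎

### A.6 Proof of Theorem 1

Take $\varepsilon=\delta/7$. If $m>d^\varepsilon$, then $s_JM>0$ w.o.p. Parts 1–3 of Lemma 4 therefore give $\Delta[h^\kappa]\le Ce^{-c\Lambda}$, up to a negligible term. Since $\ln n\asymp\ln d$, Lemmas 1 and 2 prove the claims about interpolation.

For the maximum-margin classifier we use the leave-one-out criterion of Hsu et al. [15]. First, $\Pr[|f(x_0)|\ge1]\le Ce^{-c\Lambda}$, up to a negligible term. For $m=0$ this follows from Lemma 3, and for $1\le m\le d^\varepsilon$ from (14). For larger $m$ it follows from (16), (18) and Hoeffding's inequality, because $\eta>0$.

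Let $f_{-i}$ be the interpolant trained without example $i$. Condition (2) holds for $n-1$ examples with $\delta/2$ in place of $\delta$. If $C_A$ is large enough, a union bound gives $|f_{-i}(x_i)|<1$ for all $i$, except with probability $O(n^{-A})$.

By the Schur complement formula, the coefficient of $\kappa(\langle\cdot,x_i\rangle)$ in $f$ is $(K^{-1})_{ii}(Y_i-f_{-i}(x_i))$. On the event above it has the sign of $Y_i$ for every $i$. Together with $Y_if(x_i)=1$, these are the optimality conditions for minimizing the kernel norm subject to $Y_if(x_i)\ge1$. So on this event the two classifiers coincide. ∎

### A.7 Proof of Theorem 2

Let $C_1$ be a sufficiently large constant. If $\Lambda>C_1\ln d$, then $\Gamma\le1$, and Theorem 1 gives $\mathcal E[h^\kappa]=(1+o(1))\mathcal E^*$. So assume $\Lambda\le C_1\ln d$.

**Upper bound.** For $1\le N\le n$, Chernoff's bound gives

$$
\Pr[m\le N]\le\sum_{j:\,np_j\le2N}p_j+\sum_jp_je^{-np_j/8}\le C(N/n)^\nu .
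$$

By parts 1–3 of Lemma 4, for every small fixed $\varepsilon>0$,

$$
\Delta[h^\kappa]\le\sum_{b=1}^\ell\Big(\frac{d^{b+\varepsilon}}n\Big)^\nu d^{o(1)}e^{-\chi\Lambda/\beta_b}+O(n^{-1})\le d^{\varepsilon+o(1)}\,\Gamma n^{-\nu}+O(n^{-1}).
$$

Since $\varepsilon$ is arbitrary, Lemma 1 gives the upper bound. It also gives $\mathcal E[h^\kappa]=(1+o(1))\mathcal E^*$ when $\Gamma\le d^{-c}$.

**Lower bound.** Lemma 1 gives $\mathcal E[h^\kappa]\ge cn^{-\nu}$. Now fix $1\le b\le\ell$, and consider the subpopulations with

$$
|np_j/m_b^*-1|\le\frac1{2\ln d}.
$$

The ratio $n/m_b^*$ grows polynomially in $d$. So there are of order $(n/m_b^*)^{1/\alpha}/\ln d$ such subpopulations, and their total mass has order $(m_b^*/n)^\nu/\ln d$.

By Chernoff's bound, each of them satisfies the size condition of part 4 of Lemma 4 w.o.p. Hence

$$
\mathcal E[h^\kappa]=(1-2\eta)\Pr[h^\kappa(X)\ne s_J]\ge d^{-o(1)}\Big(\frac{d^b}n\Big)^\nu e^{-\chi\Lambda/\beta_b}.
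$$

Taking the maximum over $b$ completes the proof. ∎
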